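\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\im}{Im}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Randomized LU Decomposition Using Undersized Sparse Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse embedding matrix (CountSketch) with $l$ rows embeds subspaces of dimension only about $\sqrt l$. We determine how much of the remaining spectrum a low-rank decomposition can recover from it. Let $\Delta_k$ be the Frobenius error of the best rank $k$ approximation. We give a single-pass LU algorithm, using two sparse embeddings of size $l$, whose squared error is of the order of the average of $\Delta^2_{\max(k,r)}$ over $0\le k<l$, where $r$ is of order $\sqrt l$. A matching lower bound holds for every prescribed spectrum, every sketch with one nonzero per column and every reconstruction method. For singular values $j^{-\alpha}$, the size needed for error $\mathcal O(\Delta_k)$ is therefore of order $k$ if $1/2<\alpha<1$, $k\log k$ if $\alpha=1$, and $k^{2-1/\alpha}$ if $\alpha>1$. The algorithm replaces most of the usual pseudo-inverse by a polar factor. With the pseudo-inverse, the error at these sizes is unbounded.
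\end{abstract}

\section{Introduction}

The sparse randomized LU algorithm of Aizenbud, Shabat and Averbuch \cite{ASA} reads an $m\times n$ matrix $A$ through two products, $B=A\Omega_1^*$ and $W=\Omega_2A$. Up to permutations, it returns triangular factors of
\begin{equation}\label{eq:GN}
B(\Omega_2B)^\dagger W,
\end{equation}
which is also known as the generalized Nystr\"om approximation \cite{CW09,TYUC,Nak}. Each $\Omega_i$ is a sparse embedding matrix (SEM) followed by a subsampled Fourier or Hadamard transform. The error is compared with $\Delta_r=(\sum_{j>r}\sigma_j^2)^{1/2}$, and both SEMs have at least of the order of $r^2$ rows. That size is necessary for embedding an $r$-dimensional subspace \cite{NNlower}.

So the sparse stages collect about $r^2$ vectors, while the guarantee refers to $r$ singular values. We ask what these two stages retain of the other singular directions, and whether \eqref{eq:GN} can recover it.

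Two bounds are standard for an SEM $S$ with $l$ rows. The image of $AS^*$ contains an approximation with error $(1+\varepsilon)\Delta_r$ for some $l=\mathcal O(r^2+r/\varepsilon)$ \cite{CW13,OSNAP}. By the argument of \cite{FKV}, it also contains one with squared error $\Delta_k^2+\mathcal O(k/l)\|A\|_F^2$. For a $(1+\varepsilon)$-approximation in a single pass, the best SEM size that we know of is $\mathcal O(r^2/\varepsilon^2)$ \cite{CEMMP}.

Recent work avoids the quadratic size by changing the sketch. With $\mathcal O(r)$ rows, $\mathcal O(\log r)$ nonzeros per column give a subspace embedding \cite{Hei}, and $\mathcal O(\sqrt{\log r})$ give a subspace injection \cite{BBG}. Injections suffice for \eqref{eq:GN} \cite{CEMT}, but the usual sketches of constant sparsity are not injections at this size \cite{HRT}. Sharp bounds for \eqref{eq:GN} with Gaussian sketches appear in \cite{EW}. These analyses do not describe the error when the sketch annihilates part of the subspace to be recovered.

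We show that the error is then governed by
\begin{equation}\label{eq:Gamma}
\Gamma_{l,r}(A)=\frac1l\sum_{k=0}^{l-1}\Delta_{\max(k,r)}^2=\sum_{j>r}\min\Big(1,\frac jl\Big)\sigma_j^2 .
\end{equation}
From two SEMs with $l$ rows, and for any $0\le r\le l$, our algorithm computes triangular matrices $L,U$ and permutations $P,Q$ such that, with probability at least $1-8r^2/l-\delta$,
\begin{equation}\label{eq:main}
\|LU-PAQ\|_F^2=\mathcal O\big(\Gamma_{l,r}(A)/\delta\big).
\end{equation}
For $l$ of order $r^2$, the first terms of the tail have weight about $1/r$ in \eqref{eq:main}, where they have weight $1$ in $\Delta_r^2$. For $r=0$ the error is $\mathcal O(\|A\|_*/\sqrt l)$, which is the worst-case rate of the rank $l$ truncated SVD in terms of the nuclear norm. The proof uses only a variance bound, so it also covers the sketches of \cite{ASA} in their Hadamard form.

Three further results are proved. First, \eqref{eq:main} is optimal for each spectrum separately, even if the second sketch is dense and adaptive. Second, \eqref{eq:GN} with SEMs of sizes $l_1\le l_2$ has unbounded error whenever $l_2=o(l_1^2)$. Third, SEMs of size $\mathcal O(r^2+r/\varepsilon^2)$ give error $(1+\varepsilon)\Delta_r$ in a single pass, with output of rank $2r$.

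Section \ref{sec:prelim} shows that a sketch of a matrix is close to a rotation of that matrix. Section \ref{sec:alg} derives the algorithm from this fact. Section \ref{sec:worst} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Matrices are real, and $A^*$ is the transpose. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are listed in decreasing order and continued by zeros, and $\lambda_j=\sigma_j^2$. A compact SVD keeps only the nonzero singular values. The letters $c,C$ denote positive absolute constants.

\subsection{Sparse Embedding Matrices}

An $l\times n$ SEM has columns $\epsilon_ie_{h(i)}$, where the signs $\epsilon_i$ and the buckets $h(i)\in\{1,\dots,l\}$ are uniform and independent. We call a random matrix $\Omega$, with any number of rows, an \emph{$l$-sketch} if for all unit vectors $x,y$,
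\[
\Ex\langle\Omega x,\Omega y\rangle=\langle x,y\rangle,\qquad \Var\langle\Omega x,\Omega y\rangle\le 2/l .
\]

\begin{lemma}
An SEM $S$ with $l$ rows is an $l$-sketch. Let $\Pi$ consist of $k$ independently sampled rows of an $l\times l$ Hadamard matrix with random column signs, scaled by $k^{-1/2}$ and independent of $S$. If $3\le k\le l$, then $\Pi S$ is a $\lfloor k/3\rfloor$-sketch.
\end{lemma}

\begin{proof}
We have $\langle Sx,Sy\rangle-\langle x,y\rangle=\sum_{i<j}\epsilon_i\epsilon_j\one_{h(i)=h(j)}(x_iy_j+x_jy_i)$. The terms are centered and uncorrelated, and $\sum_{i<j}(x_iy_j+x_jy_i)^2\le2$. This proves the first claim.

Given the column signs, the rows of $\sqrt k\,\Pi$ are independent and isotropic. Unconditionally, each is a uniform sign vector. The same expansion therefore shows that $\Pi$ is a $k$-sketch. Since $\Ex\|Sx\|_2^2\|Sy\|_2^2\le1+2/l$, the variance for $\Pi S$ is at most $2/l+(2/k)(1+2/l)\le6/k$.
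\end{proof}

\begin{lemma}\label{lem:basic}
Let $\Omega$ be an $l$-sketch, let $H$ have $p$ orthonormal columns, and put $X=\Omega H$.
\begin{enumerate}
\item[(a)] $\Ex\|X^*X-I\|_F^2\le2p^2/l$. Hence $X^*X\succeq I/4$ with probability at least $1-4p^2/l$.
\item[(b)] If $H^*Y=0$, then $\Ex\|X^*\Omega Y\|_F^2\le(2p/l)\|Y\|_F^2$.
\item[(c)] $\Ex\,\Gamma_{l,r}(A\Omega^*)\le\Gamma_{l,r}(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), add the variances of the entries. The probability bound is Markov's inequality. For (c), let $A_k$ be a best rank $k$ approximation of $A$. Then $\Ex\Delta_k^2(A\Omega^*)\le\Ex\|(A-A_k)\Omega^*\|_F^2=\Delta_k^2(A)$, and we apply \eqref{eq:Gamma}.
\end{proof}

\subsection{The Procrustes Distance}

For matrices $Y,Z$ with the same number of columns, define
\[
d(Y,Z)^2=\|Y\|_F^2+\|Z\|_F^2-2\|YZ^*\|_* .
\]
After padding with zero rows, $d(Y,Z)$ is the minimum of $\|Y-OZ\|_F$ over orthogonal $O$ \cite{Sch}. Thus $d$ satisfies the triangle inequality, and $d(Y,Z)\le\|Y-Z\|_F$ when the sizes agree. It is the Bures--Wasserstein distance between $Y^*Y$ and $Z^*Z$ \cite{BJL}.

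If $G=V_1\Theta V_2^*$ is a compact SVD, put $\polar(G)=V_1V_2^*$. The matrix $F=\polar(YZ^*)$ satisfies $\|F\|_2\le1$ and $\tr(Y^*FZ)=\|YZ^*\|_*$, so
\begin{equation}\label{eq:polar}
\|Y-FZ\|_F\le d(Y,Z).
\end{equation}

\begin{theorem}\label{thm:proc}
For every matrix $B$ and every $l$-sketch $\Omega$, $\ \Ex\, d(B,\Omega B)^2\le12\,\Gamma_{l,0}(B)$.
\end{theorem}

The proof rests on a deterministic inequality. For $t\ge\rho$, it is the bound of the Bures distance by the Bures $\chi^2$-divergence, known in quantum information \cite{BC,FC,BOW}. We need a version in which the trailing block is charged only its trace. The matrix $X$ may be singular.

\begin{lemma}\label{lem:bures}
Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\rho)$ be positive definite, let $X$ have $\rho$ columns, and put $E=X^*X-I$. For every integer $t\ge0$,
\[
d(\Sigma,X\Sigma)^2\le\sum_{\min(i,j)\le t}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}E_{ij}^2+2\sum_{j>t}\lambda_j(2+E_{jj}).
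\]
\end{lemma}

\begin{proof}
Write $d=d(\Sigma,X\Sigma)$, and write the right side as $\chi+2\tau$. Put $K=\Sigma^2$, $K'=\Sigma X^*X\Sigma$ and $M=\Sigma^{-1}(\Sigma K'\Sigma)^{1/2}\Sigma^{-1}\succeq0$. Then $MKM=K'$ and $\tr KM=\|\Sigma(X\Sigma)^*\|_*$. Hence $d^2=\tr K(I-M)^2$.

The symmetric matrix $N=(I-M)(I+M)^{-1}$ satisfies $\|N\|_2\le1$, $N-MNM=(I-M)^2$ and $N^2\preceq(I-M)^2$. Therefore
\[
d^2=\tr N(K-K')=-\sum_{i,j}N_{ij}\sigma_i\sigma_jE_{ij},
\qquad
\sum_{i,j}\frac{\lambda_i+\lambda_j}2N_{ij}^2=\tr KN^2\le d^2 .
\]
By the Cauchy--Schwarz inequality, the terms with $\min(i,j)\le t$ contribute at most $d\sqrt\chi$ to $d^2$. On the block $i,j>t$, both $K$ and $K'$ are positive semidefinite and $N$ is a contraction. This block contributes at most the sum of their traces, which is $\tau$. Thus $d^2\le d\sqrt\chi+\tau\le d^2/2+\chi/2+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proc}]
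Let $B=H\Sigma V^*$ be a compact SVD. Then $d(B,\Omega B)=d(\Sigma,X\Sigma)$ with $X=\Omega H$. Apply Lemma \ref{lem:bures} with $t=l$, noting that $\Ex E_{ij}=0$ and $\Ex E_{ij}^2\le2/l$. The first sum contains at most $2\min(j,l)$ ordered pairs whose larger index is $j$, each of weight at most $2\lambda_j$. Its expectation is at most $8\Gamma_{l,0}(B)$. The second term has expectation $4\Delta_l^2(B)\le4\Gamma_{l,0}(B)$.
\end{proof}

\section{Sparse Randomized LU with a Polar Factor}\label{sec:alg}

The idea is to undo the action of $\Omega$ on a known matrix $B$ by a map of bounded norm. We invert $\Omega$ on the leading $r$ singular directions of $B$, and only rotate on the others.

Let $B=H\Sigma V^*$ be a compact SVD. Split $H=[H_1\ H_2]$ and $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ after $\min(r,\operatorname{rank}B)$ columns, allowing empty blocks. Define
\begin{equation}\label{eq:T}
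X=\Omega H_1,\quad D=(I-XX^\dagger)\Omega H_2\Sigma_2,\quad F=\polar(\Sigma_2D^*),\quad T_r(B,\Omega)=H_1X^\dagger+H_2F .
\end{equation}

\begin{theorem}\label{thm:T}
Let $B$ be fixed, let $\Omega$ be an $l$-sketch, and let $0\le r\le l$. There is an event $\mathcal A$ of probability at least $1-4r^2/l$ on which $T=T_r(B,\Omega)$ has $\|T\|_2\le2$, and
\[
\Ex\big[\one_{\mathcal A}\|B-T\Omega B\|_F^2\big]\le72\,\Gamma_{l,r}(B).
\]
\end{theorem}

\begin{proof}
Let $\mathcal A=\{X^*X\succeq I/4\}$, whose probability is bounded in Lemma \ref{lem:basic}(a). We work on this event. The rows of $F$ lie in $\im D$, which is orthogonal to $\im X$. Hence $FX=0$ and $\|T\|_2\le\max(\|X^\dagger\|_2,1)\le2$. Moreover $T\Omega H_1=H_1$ and $F\Omega H_2\Sigma_2=FD$. With $Z=\Omega H_2\Sigma_2$, this gives
\[
\|B-T\Omega B\|_F^2=\|X^\dagger Z\|_F^2+\|\Sigma_2-FD\|_F^2 .
\]
Put $g=\|X^*Z\|_F^2$. Then $\|X^\dagger Z\|_F^2\le16g$ and $\|Z-D\|_F^2=\|XX^\dagger Z\|_F^2\le4g$. By \eqref{eq:polar} and the triangle inequality, $\|\Sigma_2-FD\|_F\le d(\Sigma_2,Z)+2\sqrt g$. Thus
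\[
\|B-T\Omega B\|_F^2\le24g+2\,d(\Sigma_2,Z)^2 .
\]
Lemma \ref{lem:basic}(b) gives $\Ex g\le(2r/l)\Delta_r^2(B)\le2\Gamma_{l,r}(B)$. Theorem \ref{thm:proc}, applied to $H_2\Sigma_2$, gives
\[
\Ex\,d(\Sigma_2,Z)^2\le12\sum_{j>r}\min\Big(1,\frac{j-r}l\Big)\sigma_j^2(B)\le12\,\Gamma_{l,r}(B).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:range}
Let $\Omega_1$ be an $l$-sketch, $B=A\Omega_1^*$ and $0\le r\le l$. On an event $\mathcal A_1$ of probability at least $1-4r^2/l$, we can write $A=BJ+R$, where $J$ and $R$ are determined by $\Omega_1$,
\[
\|J\|_2\le2\qquad\text{and}\qquad \Ex\big[\one_{\mathcal A_1}\|R\|_F^2\big]\le72\,\Gamma_{l,r}(A).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:T} to $A^*$, and take $J=T_r(A^*,\Omega_1)^*$.
\end{proof}

Since $\|A-BB^\dagger A\|_F\le\|R\|_F$, this already bounds the error of the randomized range finder. The bound on $\|J\|_2$ is what allows a single pass: a map that restores $B$ from $\Omega_2B$ also restores $BJ$ from $\Omega_2BJ$. The matrix $J$ is never computed.

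\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 3.1: Sparse Randomized LU with a Polar Factor}

\textbf{Input:} An $m\times n$ matrix $A$ and integers $l\ge1$, $0\le r\le l$.

\textbf{Output:} Permutations $P,Q$, a lower triangular $L$ and an upper triangular $U$.
\begin{enumerate}
\item Draw independent $l$-sketches $\Omega_1,\Omega_2$, for example SEMs with $l$ rows.
\item Compute $B=A\Omega_1^*$ and $W=\Omega_2A$ in one pass over $A$.
\item Compute a compact SVD $B=H\Sigma V^*$.
\item Compute $X$ and $F$ from \eqref{eq:T} with $\Omega=\Omega_2$, and form $Y=\begin{bmatrix}X^\dagger\\F\end{bmatrix}W$.
\item Factor $PH=L_1U_1$ with row pivoting, and $U_1YQ=\tilde LU$ with column pivoting.
\item Return $P$, $Q$, $L=L_1\tilde L$ and $U$.
\end{enumerate}}}
\medskip

\begin{theorem}[Correctness of the algorithm]\label{thm:main}
For every $A$, there is an event $\mathcal A$ of probability at least $1-8r^2/l$ such that the output of Algorithm 3.1 satisfies
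\[
\Ex\big[\one_{\mathcal A}\|LU-PAQ\|_F^2\big]\le1800\,\Gamma_{l,r}(A).
\]
\end{theorem}

\begin{proof}
Let $T=T_r(B,\Omega_2)$. By construction $LU=PHYQ=PT\Omega_2AQ$, so the error is $\|A-T\Omega_2A\|_F$. Take $\mathcal A_1,J,R$ from Corollary \ref{cor:range}. Conditionally on $\Omega_1$, let $\mathcal A_2$ be the event of Theorem \ref{thm:T} for $B$ and $\Omega_2$. On $\mathcal A=\mathcal A_1\cap\mathcal A_2$,
\begin{align*}
\|A-T\Omega_2A\|_F&=\|R-T\Omega_2R+(B-T\Omega_2B)J\|_F\\
&\le\|R\|_F+2\|\Omega_2R\|_F+2\|B-T\Omega_2B\|_F .
\end{align*}
Each of the three norms, multiplied by $\one_{\mathcal A}$, has second moment at most $72\Gamma_{l,r}(A)$. For the first, this is Corollary \ref{cor:range}. For the second, use also $\Ex[\|\Omega_2R\|_F^2\mid\Omega_1]=\|R\|_F^2$. For the third, use Theorem \ref{thm:T} conditionally on $\Omega_1$, and then Lemma \ref{lem:basic}(c). Minkowski's inequality gives the constant $5^2\cdot72$.
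\end{proof}

Markov's inequality now gives \eqref{eq:main}. For $r=0$ there is no exceptional event, and the algorithm uses no pseudo-inverse.

\begin{corollary}
Run Algorithm 3.1 with $r=0$.
\begin{enumerate}
\item[(a)] For every $A$, $\ \Ex\|LU-PAQ\|_F^2\le C\|A\|_*^2/l$.
\item[(b)] Suppose that $\sigma_j\le\kappa(2l/j)^\alpha\sigma_{2l}$ for $j\le l$, with $\kappa\ge1$ and $0\le\alpha<1$. Then
\[
\Ex\|LU-PAQ\|_F^2\le\frac{C\kappa^2}{1-\alpha}\,\Delta_l^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), $\sum_jj\sigma_j^2\le\sum_j\sigma_j\sum_{i\le j}\sigma_i\le\|A\|_*^2$. For (b), use $\sum_{j\le l}j^{1-2\alpha}\le l^{2-2\alpha}/(1-\alpha)$ and $l\sigma_{2l}^2\le\Delta_l^2$ to get $\Gamma_{l,0}\le(1+4\kappa^2/(1-\alpha))\Delta_l^2$.
\end{proof}

Under the condition in (b), two SEMs with $l$ rows come within a constant factor of the best approximation of rank $l$, with no oversampling.

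For relative error close to one on arbitrary matrices, we keep only the first term of \eqref{eq:T}. The costs $r^2$ and $r/\varepsilon^2$ then add. The proof uses the excess-risk decomposition for principal components, as in \cite{RW}.

\begin{theorem}\label{thm:eps}
Let $r\ge1$, $0<\varepsilon,\delta<1$ and $l\ge C\big(r^2/\delta+r/(\varepsilon\delta)^2\big)$. Run Algorithm 3.1 with $2r$ in place of $r$ and with $F=0$. The output has rank at most $2r$, and $\|LU-PAQ\|_F^2\le(1+\varepsilon)\Delta_r^2$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $K=AA^*$ and $K'=BB^*$, and use the left singular vectors of $A$ as coordinates. Then $(K'-K)_{ij}=\sigma_i\sigma_jE_{ij}$ with $\Ex E_{ij}^2\le2/l$. Let $N=I-H_1H_1^*$, and let $N_0$ project onto the coordinates beyond $2r$. Then $\|NA\|_F^2=\Delta_{2r}^2+e$, where $e=\tr K(N-N_0)$.

Let $\tau=\lambda_{2r+1}\le\Delta_r^2/r$ and $\mathcal I=\{i:\lambda_i>4\Delta_r^2/r\}$. Then $\mathcal I\subseteq\{1,\dots,2r\}$ and $\sum_{j\notin\mathcal I}\lambda_j\le5\Delta_r^2$. Put $y=\sum_{i\in\mathcal I}\lambda_iN_{ii}$. Since $\tr N\ge\tr N_0$,
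\[
e\ge\sum_{i\le2r}(\lambda_i-\tau)N_{ii}+\sum_{i>2r}(\tau-\lambda_i)(1-N_{ii})\ge\tfrac34y .
\]
The choice of $H_1$ gives $\tr K'N\le\tr K'N_0$, so $e\le\tr(K-K')(N-N_0)$.

Except with probability $128r^2/l$, we have $\|E_{\mathcal I\mathcal I}\|_F\le1/4$. Split the last trace into blocks along $\mathcal I$, and use $N\succeq0$, $\sum_jN_{ij}^2=N_{ii}$ and $\|N-N_0\|_F^2\le4r$. This gives
\[
e\le\tfrac14y+2\sqrt{yg}+2\sqrt r\,f,\qquad
g=\sum_{i\in\mathcal I,\,j\notin\mathcal I}\lambda_jE_{ij}^2,\quad
f^2=\sum_{i,j\notin\mathcal I}\lambda_i\lambda_jE_{ij}^2 .
\]
As $2\sqrt{yg}\le y/4+4g$ and $y/2\le2e/3$, we obtain $e\le12g+6\sqrt r f$. Here $\Ex g\le20(r/l)\Delta_r^2$ and $\Ex f\le5\sqrt{2/l}\,\Delta_r^2$. By Markov's inequality, $\|NA\|_F^2\le(1+\varepsilon/3)\Delta_r^2$ with probability at least $1-\delta/2$.

Now condition on $\Omega_1$. When $X^*X\succeq I/4$,
\[
\|A-H_1X^\dagger\Omega_2A\|_F^2=\|NA\|_F^2+\|X^\dagger\Omega_2NA\|_F^2\le\|NA\|_F^2+16\|X^*\Omega_2NA\|_F^2 .
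\]
By Lemma \ref{lem:basic}(a,b), the left side is at most $(1+\varepsilon/3)\|NA\|_F^2$ with probability at least $1-\delta/2$.
\end{proof}

\subsection{Algorithm Complexity}

Take SEMs with $l\le\min(m,n)$ rows.
\begin{enumerate}
\item Steps 1 and 2 cost $\mathcal O(\nnz(A)+(m+n)l)$ operations.
\item Step 3 costs $\mathcal O(ml^2)$ operations.
\item Step 4 costs $\mathcal O(ml+l^3+nl^2)$ operations, since $F$ comes from an SVD of order at most $l$.
\item Steps 5 and 6 cost $\mathcal O((m+n)l^2)$ operations.
\end{enumerate}
The total is $\mathcal O(\nnz(A)+(m+n)l^2)$, the same as for \eqref{eq:GN} with sketches of this size.

\section{Worst-Case Results}\label{sec:worst}

\subsection{Optimality for a fixed spectrum}

Let $S$ be any random $l\times n$ matrix, drawn independently of the input, with at most one nonzero entry in each column. A \emph{reconstruction method} is a randomized procedure that receives $S$ and $B=AS^*$, chooses an $l'\times m$ matrix $Z$, receives $ZA$, and outputs a matrix $\hat A$ of any rank. This includes Algorithm 3.1 with SEMs, the algorithm of \cite{ASA}, and the two-pass randomized SVD started from $S$.

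\begin{theorem}\label{thm:lower}
Fix $\sigma_1\ge\dots\ge\sigma_\rho>0$, sizes $l,l'$ and an integer $1\le r\le\sqrt l$. Let $m,n$ be sufficiently large. For every distribution of $S$ and every reconstruction method, there is an $m\times n$ matrix $A$ with these nonzero singular values such that
\[
\Pb\big(\|A-\hat A\|_F^2\ge c\,\Gamma_{l,r}(A)\big)\ge c\,r^2/l .
\]
\end{theorem}

Thus both the error and the exceptional probability in Theorem \ref{thm:main} have the right order. The proof needs an occupancy estimate.

\begin{lemma}\label{lem:balls}
Throw balls $1,\dots,\rho$ independently into $l$ buckets, all with the same distribution. Let $\Xi$ be the sum of $\lambda_j$ over the balls $j$ that land in an occupied bucket. For $1\le r\le\sqrt l$,
\[
\Pb(\Xi\ge\Gamma_{l,r}/360)\ge r^2/(10l).
\]
\end{lemma}

\begin{proof}
We may assume $\rho>r$. Let $n_k$ count the balls among the first $k$ that land in an occupied bucket, and let $\phi_k=\min(k,k^2/l)$. Summation by parts gives
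\[
\Xi=\sum_k(\lambda_k-\lambda_{k+1})n_k,\qquad
\Gamma_{l,r}\le\lambda_{r+1}+\Gamma',\quad\text{where }\ \Gamma'=\sum_{k>\sqrt l}(\lambda_k-\lambda_{k+1})\phi_k .
\]

Each $n_k$ is stochastically smallest for the uniform distribution, a classical fact. Indeed, given that $t\ge1$ balls fall into a pair of buckets, both are occupied with probability $1-\theta^t-(1-\theta)^t$, where $\theta$ is the relative weight of one of them. This is largest at $\theta=1/2$. Repeatedly averaging the largest and smallest weights leads to the uniform distribution. So we may use that distribution to bound the upper tail of a single $n_k$ from below.

The birthday bound $\Pb(n_k\ge1)\ge1-e^{-k(k-1)/(2l)}$ gives
\begin{equation}\label{eq:bday}
\Pb(\Xi\ge\lambda_{r+1})\ge\Pb(n_{r+1}\ge1)\ge r^2/(3l).
\end{equation}

We claim that $\Pb(n_k\ge\phi_k/18)\ge1/5$ for $\sqrt l<k\le\rho$. If $k^2\le18l$, then $\phi_k\le18$, and the birthday bound gives probability at least $1-e^{-1/4}>1/5$. Otherwise, condition on the first $t=\lfloor k/2\rfloor$ balls. If they occupy fewer than $t/2$ buckets, then $n_k\ge t/2\ge\phi_k/18$. If not, $n_k$ dominates a binomial variable with mean $\mu=t(k-t)/(2l)\ge k^2/(9l)\ge2$. By Cantelli's inequality, that variable is at least $\mu/2\ge\phi_k/18$ with probability at least $1/3$. This proves the claim.

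The variable $\sum_{k>\sqrt l}(\lambda_k-\lambda_{k+1})\phi_k\one_{n_k\ge\phi_k/18}$ lies in $[0,\Gamma']$, has mean at least $\Gamma'/5$, and is at most $18\Xi$. Hence $\Pb(\Xi\ge\Gamma'/180)\ge1/10$. Use this bound if $\Gamma'\ge\lambda_{r+1}$, and \eqref{eq:bday} otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the random input $A=\sum_j\sigma_ju_je_{q_j}^*$. Here $(u_j)$ is a uniformly random orthonormal system in $\mathbb R^m$, and $q=(q_j)$ is an independent uniform sequence of distinct indices. By averaging, it suffices to prove the bound for this input when $S$ and the coins of the method are fixed.

Assign each index in $\{1,\dots,n\}$ to the row holding the nonzero entry of its column of $S$, or to row $1$ if that column vanishes. Place ball $j$ in the bucket of $q_j$. The law of $q$ is within $\rho^2/n$ of independent sampling in total variation. So for $n\ge20\rho^2l$, Lemma \ref{lem:balls} gives $\Xi\ge\Gamma_{l,r}/360$ with probability at least $r^2/(20l)$.

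Each column of $B$ lies in the span of the vectors $u_j$ of one bucket, and these spans are mutually orthogonal. Projection onto that column captures at most the largest $\lambda_j$ in the bucket. Hence $R=(I-BB^\dagger)A$ satisfies $\|R\|_F^2\ge\Xi$. The value of $\|R\|_F$ depends only on $q$.

Condition on $q$ and $B$, which also fixes $Z$. The conditional law of $A$ is invariant under left multiplication by orthogonal matrices that fix $\im B$ pointwise. Let $P_0$ be the orthogonal projector onto $\im B+\im Z^*$. For $m>l+4l'$, the invariance gives
\[
\Ex\big[\|P_0R\|_F^2\mid q,B\big]\le\frac{l'}{m-l}\|R\|_F^2\le\frac14\|R\|_F^2 .
\]
So $\|(I-P_0)A\|_F^2=\|R\|_F^2-\|P_0R\|_F^2\ge\Xi/2$ with conditional probability at least $1/2$.

The reflected matrix $A'=(2P_0-I)A$ has the same conditional law as $A$, and $\|(I-P_0)A'\|_F=\|(I-P_0)A\|_F$. It also has $A'S^*=B$ and $ZA'=ZA$, so it produces the same output. Since $\|A-A'\|_F=2\|(I-P_0)A\|_F$, this output is at distance at least $\|(I-P_0)A\|_F$ from $A$ or from $A'$. Therefore $\|A-\hat A\|_F^2\ge\Xi/2$ with conditional probability at least $1/4$.
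\end{proof}

\subsection{Polynomially decaying singular values}

Let $\sigma_j=j^{-\alpha}$ for $j\le\rho$, with $\alpha>1/2$ and $\rho\ge2\max(k,l)$. Then $\Delta_k^2\asymp k^{1-2\alpha}$. Fix a sufficiently small constant failure probability. Theorems \ref{thm:main} and \ref{thm:lower}, each with $r\asymp\sqrt l$, show that the optimal squared error, for the worst singular vectors, has the order of $\Gamma_{l,r}$. Evaluating \eqref{eq:Gamma} gives the table below. Its last column is the better of the two standard bounds in the introduction. Constants depend on $\alpha$.

\begin{center}
\begin{tabular}{c|c|c|c}
Decay & Optimal squared error & Optimal $l$ for error $\mathcal O(\Delta_k)$ & Earlier bound on $l$\\\hline
$1/2<\alpha<1$ & $l^{1-2\alpha}$ & $k$ & $k^{2\alpha}$\\
$\alpha=1$ & $(\log l)/l$ & $k\log k$ & $k^2$\\
$\alpha>1$ & $l^{-\alpha}$ & $k^{2-1/\alpha}$ & $k^2$
\end{tabular}
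\end{center}

\subsection{Failure of the pseudo-inverse}

It remains to show that these bounds require a change of algorithm. The obstruction is a pair of coordinates that collides in one sketch, together with another pair that collides in the other.

\begin{theorem}\label{thm:fail}
Let $2\le s\le l_1\le l_2$ and $k_1\le k_2$. For $i=1,2$, let $\Omega_i=\Pi_iS_i$, where $S_i$ is an SEM with $l_i$ rows, $\Pi_i$ is a random $k_i\times l_i$ matrix of full row rank, and all four factors are independent. Suppose that any fixed $s$ columns of $\Pi_i$ are linearly independent with probability at least $1-\delta$. Then for every $\kappa>0$ and every
\[
p<p_0:=1-2\delta-4s/l_1-2e^{-s(s-1)/(2l_2)},
\]
there is a nonzero matrix $A$ such that, with probability at least $p$, the matrix $\Omega_2A\Omega_1^*$ has full column rank and
\[
\|A-A\Omega_1^*(\Omega_2A\Omega_1^*)^\dagger\Omega_2A\|_F\ge\kappa\|A\|_F .
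\]
\end{theorem}

\begin{proof}
Let $A_0=\sum_{j\le s}e_je_j^*$ be of order $n$, and put $B_0=A_0\Omega_1^*$, $W_0=\Omega_2A_0$ and $C_0=\Omega_2A_0\Omega_1^*$. Consider only the indices $1,\dots,s$. By the birthday bound and a union bound, the following hold together with probability at least $p_0$.
\begin{enumerate}
\item Each $S_i$ has a colliding pair, and both members of its first such pair are alone in their buckets under the other SEM.
\item The columns of each $\Pi_i$ at the occupied buckets are linearly independent.
\end{enumerate}
For large $n$, with probability greater than $p$, these hold and both $\Omega_i$ have full row rank. Fix such an outcome.

The pair for $S_2$ supports a vector $z\ne0$ with $S_2z=0$. We can prescribe $\Pi_1^*x$ on the occupied buckets, so some $x$ has $B_0x=z$. Hence $B_0$ does not vanish on $\mathcal K=\ker C_0$. In the same way, $W_0^*$ does not vanish on $\mathcal K'=\ker C_0^*$. Note that $\dim\mathcal K\le\dim\mathcal K'$. Denote the orthogonal projectors onto these spaces by $P_{\mathcal K}$ and $P_{\mathcal K'}$.

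Let $G$ be an independent standard Gaussian matrix, and set $A_\eta=A_0+\eta G$, $C_1=\Omega_2G\Omega_1^*$ and $C(\eta)=C_0+\eta C_1$. The map $M=P_{\mathcal K'}C_1|_{\mathcal K}$ from $\mathcal K$ to $\mathcal K'$ has a density, so it is almost surely injective. Put $D_\eta=I-P_{\mathcal K}+\eta^{-1}P_{\mathcal K}$. As $\eta\to0$, the matrix $C(\eta)D_\eta$ tends to $C_0+C_1P_{\mathcal K}$, which is injective because $M$ is. Thus $C(\eta)$ is injective for small $\eta$, and
\[
\eta\,C(\eta)^\dagger=\eta D_\eta\big(C(\eta)D_\eta\big)^\dagger\longrightarrow P_{\mathcal K}(C_0+C_1P_{\mathcal K})^\dagger=M^\dagger P_{\mathcal K'} .
\]
The last equality follows by solving the least squares problem first over $\mathcal K^\perp$. So $\eta$ times the approximation of $A_\eta$ tends to $B_0M^\dagger P_{\mathcal K'}W_0$.

This limit is a rational function of $M$. It is nonzero when $M$ is an isometry that sends a vector of $\mathcal K\setminus\ker B_0$ into $\im(P_{\mathcal K'}W_0)$. Hence it is nonzero almost surely. The error therefore tends to infinity, while $\|A_\eta\|_F\to\sqrt s$. By Fatou's lemma and Fubini's theorem, some fixed $\eta$ and $G$ give the required matrix.
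\end{proof}

For $\Pi_i=I$ and $l_2=o(l_1^2)$, choose $\sqrt{l_2}\ll s\ll l_1$. Then $p_0\to1$. In particular, no constant oversampling ratio $l_2/l_1$ bounds the error of \eqref{eq:GN}.

For subsampled Hadamard matrices with distinct rows, \cite[Theorem 1.3]{Tro} gives $\delta=\mathcal O(1/s)$ whenever $4[\sqrt s+\sqrt{8\log(sl_i)}]^2\log s\le k_i\le l_i$. So the algorithm of \cite{ASA} fails in the same way if its SEMs are reduced to $l_1\le l_2=o(k_1^2/\log^2k_1)$.

\section*{Conclusion}

In the worst case, an SEM with $l$ rows retains about $\sqrt l$ singular directions in full, and loses a fraction of order $\min(1,j/l)$ of the $j$th squared singular value after that. A single-pass LU decomposition attains this error through a polar factor, and no reconstruction method improves on it by more than a constant factor for any spectrum. The analysis is in exact arithmetic, the constants are not optimized, and no numerical experiments are reported. We do not claim that the term $r/\varepsilon^2$ in Theorem \ref{thm:eps} is optimal.

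\end{document}
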